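# A Volume Proof of the Robustness Certificate for Sliding-Window Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming model that adds noise to its inputs can be certified against an adversary whose perturbations are small on average. Kumar, Sadasivan and Feizi (2023) proved that the average performance of such a model changes by at most $w\psi(\epsilon)$. Here $w$ is the window size, $\epsilon$ is the attack budget and $\psi$ is a concave bound on the total variation between smoothing distributions. We give a simpler proof of this theorem for both of their threat models and every smoothing distribution. We replace each distribution by the region under its density, so that a noisy window becomes a product of sets of volume one. The certificate then follows from a union bound and the concavity of $\psi$. The proof uses no hybrid argument, coupling or induction, and it points to an attack that attains the bound.

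## 1. Introduction

Models for tasks such as keyword spotting and activity recognition predict from the last few items of a data stream. An attacker who corrupts one item can influence several predictions, and can save its budget for the moments that matter most. A useful certificate must therefore control the average performance over the stream, however the budget is spent.

Kumar et al. (2023) obtained such a certificate for models that randomize each item in a sliding window of size $w$. Their main theorem compares the clean performance $\tilde Z$ with the worst performance $\tilde Z_\epsilon$ under perturbations of average size at most $\epsilon$:

$$|\tilde Z-\tilde Z_\epsilon|\le w\,\psi(\epsilon). \tag{1}$$

**Technical Challenges:** The function $\psi$ describes the noise around one item, while a prediction depends on a whole window. The original proof bridges this gap by changing the items one at a time. At each step it averages out the other items to form an auxiliary function, and bounds that function's change in expectation by splitting an integral by sign. The standard alternative is to couple the clean and attacked windows, which moves the work into the construction of an optimal coupling.

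Neither device is needed when the noise is uniform on a set, since the loss in performance is then at most the fraction of the clean set lying outside the attacked set. This suggests a question:

> Can the argument for uniform noise serve for every smoothing distribution?

**Our Contributions:** We show that it can, once each item is given an extra coordinate that the model ignores. This reduces the proof of (1) to one chain of four inequalities (Section 4). The chain applies directly to the stronger threat model, in which an item may be attacked again in every window. Beyond elementary properties of the integral, it uses only Tonelli's theorem and the existence of densities. Section 5 deduces the certificate for the weaker threat model and gives a case of equality for every window size.

## 2. Related Work

The certificate and its setting are due to Kumar et al. (2023, Theorems 4.2 and 5.2), and we know of no later proof of it. The use of a concave total variation bound to handle an average budget appears earlier, in the work of Kumar et al. (2022) on distribution shifts. Our final step, which applies concavity, is the same as theirs.

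The closest arguments in randomized smoothing concern static inputs and particular noise distributions. Lee et al. (2019, Section 3.2) certify uniform noise through the volume of the difference of two cubes. Levine and Feizi (2021) certify their splitting noise through a union bound over coordinates. We use both ideas, and the extra coordinate makes them available for arbitrary noise.

That coordinate is a classical device. Viewing a distribution as the uniform distribution under its density is the basis of rejection sampling (von Neumann, 1951; Devroye, 1986, Chapter II). Picturing total variation as an area between two graphs is also standard (Levin and Peres, 2017, Chapter 4).

Our first two inequalities amount to a proof that total variation is subadditive over products. This fact is well known (Hoeffding and Wolfowitz, 1958, for identical factors; see Kontorovich, 2024, equation (4)), and we do not assume it. Our contribution is the short route to (1) that these ideas give together. Appendix A compares it with the original proof and with the routes supplied by the usual proofs of subadditivity.

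## 3. Preliminaries and Notation

We work in the setting of Kumar et al. (2023).

**Streaming ML Setting:** Let $x_1,\dots,x_t$ be items of a measurable space $\mathcal X$. At time $i$ the model reads the window

$$W_i=(x_j)_{j\in J_i},\qquad J_i=\{\max(1,i-w+1),\dots,i\}.$$

Its prediction is scored by a measurable function $f_i:\mathcal X^{|J_i|}\to[0,1]$.

**Threat Model:** An attack chooses $w$ perturbed copies $x_j^1,\dots,x_j^w$ of each item $x_j$. At time $i$ the model receives

$$W_i'=(x_j^{\,i-j+1})_{j\in J_i}.$$

Thus the copy $x_j^k$ can occur only in the window with index $j+k-1$. Given a distance function $d:\mathcal X\times\mathcal X\to[0,\infty)$, let $\mathcal A_\epsilon$ be the set of attacks with

$$\frac1{wt}\sum_{j=1}^t\sum_{k=1}^w d(x_j,x_j^k)\le\epsilon. \tag{2}$$

The attack may be chosen with full knowledge of the model and the stream.

**Robustness Procedure:** Each item $x$ in the received window is replaced, independently, by a sample from a distribution $\mathcal S(x)$ on $\mathcal X$. Write $\tilde f_i(W)$ for the resulting expected score on a window $W$, and set

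$$\tilde Z=\frac1t\sum_{i=1}^t\tilde f_i(W_i),\qquad \tilde Z'=\frac1t\sum_{i=1}^t\tilde f_i(W_i'),\qquad \tilde Z_\epsilon=\inf_{\mathcal A_\epsilon}\tilde Z'.$$

The total variation between distributions with densities $p$ and $q$ is $\frac12\int|p-q|$. This equals $\int(p-q)_+$, because $\int(p-q)=0$. The smoothing distributions are assumed to satisfy

$$\mathsf{TV}(\mathcal S(x),\mathcal S(x'))\le\psi(d(x,x')) \tag{3}$$

for a concave function $\psi:[0,\infty)\to[0,\infty)$. Such a function is nondecreasing, since a concave function that decreases somewhere eventually becomes negative.

## 4. Robustness Certificate

Fix an attack. It involves finitely many items, clean or perturbed. Their distributions $\mathcal S(x)$ therefore have densities $p_x$ with respect to a common finite measure $\nu$, for instance their sum. For each of these items define the region under its density,

$$R(x)=\{(z,u)\in\mathcal X\times\mathbb R:\ 0\le u<p_x(z)\}.$$

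For a window $W$, let $R(W)$ be the Cartesian product of the regions of its items. Volumes and integrals refer to $\nu\times\text{Lebesgue}$ in each factor. We regard $f_i$ as a function on the product space that ignores the heights $u$.

The following lemma restates the definitions of Section 3 in terms of regions.

**Lemma 4.1.** *For these items, and for $W=W_i$ or $W=W_i'$,*

$$\operatorname{vol}R(x)=1,\qquad \operatorname{vol}\big(R(x)\setminus R(x')\big)=\mathsf{TV}(\mathcal S(x),\mathcal S(x')),\qquad \int_{R(W)}f_i=\tilde f_i(W).$$

*Proof.* Integrate over the heights first (Tonelli). Above a point $z$, the set $R(x)$ has length $p_x(z)$, and $R(x)\setminus R(x')$ has length $(p_x(z)-p_{x'}(z))_+$. The three left-hand sides become $\int p_x\,d\nu$, $\int(p_x-p_{x'})_+\,d\nu$, and the integral of $f_i$ against the product of the densities of the items of $W$. $\square$

The clean and attacked scores are now integrals of the same function over two sets. To prove the certificate, we bound the volume of the part of one set that lies outside the other.

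**Theorem 4.2** (Kumar et al., 2023). *Every attack in $\mathcal A_\epsilon$ satisfies $|\tilde Z-\tilde Z'|\le w\psi(\epsilon)$. Consequently,*

$$|\tilde Z-\tilde Z_\epsilon|\le w\,\psi(\epsilon).$$

*Proof.* A point of $R(W_i)$ lies outside $R(W_i')$ only if, for some copy $x_j^k$ in $W_i'$, its $j$th coordinate lies in $R(x_j)\setminus R(x_j^k)$. For a given copy, these points have volume $\operatorname{vol}(R(x_j)\setminus R(x_j^k))$, because the other factors have volume one. Each copy occurs in at most one window. Hence, by Lemma 4.1,

$$
\begin{aligned}
\tilde Z-\tilde Z'
&\le\frac1t\sum_{i=1}^t\operatorname{vol}\big(R(W_i)\setminus R(W_i')\big) &&(0\le f_i\le1)\\
&\le\frac1t\sum_{j=1}^t\sum_{k=1}^w\operatorname{vol}\big(R(x_j)\setminus R(x_j^k)\big) &&(\text{union bound})\\
&\le w\cdot\frac1{wt}\sum_{j=1}^t\sum_{k=1}^w\psi\big(d(x_j,x_j^k)\big) &&(\text{condition (3)})\\
&\le w\,\psi(\epsilon) &&(\psi\text{ concave and nondecreasing, and (2)}).
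\end{aligned}
$$

Total variation is symmetric, so reversing the set differences gives the same bound on $\tilde Z'-\tilde Z$. $\square$

## 5. Attacking Each Item Once

In the other threat model of Kumar et al. (2023), the adversary replaces $x_j$ by a single item $x_j'$ in all windows, subject to

$$\frac1t\sum_{j=1}^t d(x_j,x_j')\le\epsilon. \tag{4}$$

As they observe, this is a special case of the model in Section 3.

**Corollary 5.1.** *Bound (1) also holds when $\tilde Z_\epsilon$ is the worst performance under constraint (4).*

*Proof.* Set $x_j^k=x_j'$ for all $k$. Then (2) is the same as (4), and Theorem 4.2 applies. $\square$

This completes the proof of both forms of the theorem.

Kumar et al. leave open whether their bound is tight, and the chain above shows where to look. The union bound loses nothing when each window contains one perturbed item, and the concavity step loses nothing when $\psi$ is linear.

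**Proposition 5.2.** *Let $\mathcal X=\mathbb R$ and $d(x,x')=|x-x'|$. Let $\mathcal S(x)$ be uniform on $[x-b/2,x+b/2]$, so that (3) holds with $\psi(r)=r/b$. If $w$ divides $t$ and $0\le w\epsilon\le b$, then some stream and scores give equality in (1) under both threat models.*

*Proof.* Take $x_j=0$ for all $j$, and let $f_i$ indicate that all of its arguments lie in $[-b/2,b/2]$. Then $\tilde Z=1$.

Move the $t/w$ items with indices $1,w+1,2w+1,\dots$ to the point $w\epsilon$, and leave the others unchanged. This attack satisfies (4). Every window contains exactly one moved item, whose noisy version falls outside $[-b/2,b/2]$ with probability $w\epsilon/b$. Thus $\tilde Z'=1-w\psi(\epsilon)$, and by Theorem 4.2 no attack achieves a lower value. $\square$

The factor $w$ therefore cannot be lowered in the general theorem. This does not rule out better bounds for particular distributions, such as the Gaussian.

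## 6. Conclusion

We proved the sliding-window certificate of Kumar et al. (2023) in full generality by comparing the volumes of product sets. With one extra coordinate per item, every smoothing distribution becomes uniform, and the passage from items to windows is a union bound. The same argument covers both threat models and identifies a case of equality.

## References

- Devroye, L. *Non-Uniform Random Variate Generation.* Springer, 1986.
- Gamarnik, D. and Kızıldağ, E. Computing the partition function of the Sherrington–Kirkpatrick model is hard on average. arXiv:1810.05907, 2018.
- Hoeffding, W. and Wolfowitz, J. Distinguishability of sets of distributions. *Annals of Mathematical Statistics*, 29, 1958.
- Kontorovich, A. On the tensorization of the variational distance. arXiv:2409.10368, 2024.
- Kumar, A., Levine, A., Goldstein, T. and Feizi, S. Certifying model accuracy under distribution shifts. arXiv:2201.12440, 2022.
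- Kumar, A., Sadasivan, V. S. and Feizi, S. Provable robustness for streaming models with a sliding window. arXiv:2303.16308, 2023.
- Lee, G.-H., Yuan, Y., Chang, S. and Jaakkola, T. S. Tight certificates of adversarial robustness for randomly smoothed classifiers. *NeurIPS*, 2019. arXiv:1906.04948.
- Levin, D. A. and Peres, Y. *Markov Chains and Mixing Times.* Second edition, American Mathematical Society, 2017.
- Levine, A. and Feizi, S. Improved, deterministic smoothing for $\ell_1$ certified robustness. *ICML*, 2021. arXiv:2103.10834.
- von Neumann, J. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, 12, 1951.

## Appendix A. Comparison with Existing Arguments

Each route below ends by summing over windows and applying concavity. They differ in how they bound the change in one window's score by $\sum_j\delta_j$. Here $\delta_j$ is the total variation between the clean density $p_j$ and the attacked density $q_j$ of item $j$.

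**Hybrid windows.** Kumar et al. (2023, Lemmas 4.1 and 5.1) introduce a sequence of partly attacked windows, a telescoping sum, and an auxiliary function for each term. They then prove a separate estimate for the change in a bounded function's expectation. Our proof has no intermediate windows or auxiliary functions. The separate estimate is replaced by $\int_A f-\int_B f\le\operatorname{vol}(A\setminus B)$, which is immediate for $0\le f\le1$.

**Optimal coupling.** One can couple each pair of noisy items so that they disagree with probability $\delta_j$, and then take a union bound (see, for example, Gamarnik and Kızıldağ, 2018, proof of Lemma 3.3). This is short when the coupling theorem is quoted. A self-contained version must also build the coupling. The usual construction splits the two distributions into a common part and two residuals, normalizes these, handles $\delta_j\in\{0,1\}$, and checks the marginals. Our proof keeps the union bound and removes this construction: each region depends on one item alone, and no joint distribution of clean and attacked samples is formed.

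**Products of minima.** One can also bound both product densities from below by $\prod_j\min(p_j,q_j)$ and compute its mass as $\prod_j(1-\delta_j)$. One then bounds the change in score by the missing mass and proves $1-\prod_j(1-\delta_j)\le\sum_j\delta_j$. This is the nearest relative of our argument, since that mass is the volume of $R(W_i)\cap R(W_i')$. The saving here is smaller. By bounding the set difference directly, we avoid both the computation of the overlap and the product inequality.
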